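# THE EXACT QUERIED-GRADIENT WORST CASE OF NESTEROV-TYPE METHODS WITH MODERATE MOMENTUM IS ONE-DIMENSIONAL AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Nesterov's scheme with step $1/L$ and momentum coefficients $\beta_1=0$, $\beta_2,\beta_3,\ldots\ge0$ on $L$-smooth convex functions with $\|x_0-x_\star\|\le R$. Let $W_N$ be the worst case of $\min_{k\le N}\|\nabla f(x_k)\|^2$. A recent paper of Korea Superintelligence Labs finds $W_2$ for $\beta_2\in[1/4,3/10]$. We extend that theorem to every horizon. Put $\tau_0=1$, $\tau_k=1+\beta_k\tau_{k-1}$, $T_k=\tau_0+\dots+\tau_k$ and $\kappa_k=(\tau_k-1)T_k/T_{k-1}$. If $\kappa_k^2\le1-64/(T_{k-1}+8)^2$ for $2\le k\le N$, then $W_N=L^2R^2/T_N^2$ in every dimension, and every extremal trajectory is one-dimensional. The formula fails when $\kappa_N>1$, and the statement becomes false if $64$ is replaced by $3$. The condition holds whenever $0\le\beta_k\le\max\{1/3,k/(2k+4)\}$ for $k\ge2$, and the limit $1/2$ of this range cannot be raised. We also find $W_2$ for every real $\beta_2$. Nesterov's own coefficients satisfy the condition only up to $N=2$. For them we obtain the exact post-gradient worst case for $N\le5$, and we show that at every horizon one-dimensional functions attain the Kim–Fessler bound up to an absolute constant factor, for both the queried and the post-gradient points.

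## 1. Introduction

**The objects.** Let $L,R>0$, and write $\mathcal F_{0,L}(\mathbb R^d)$ for the convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We study the scheme

$$
y_0=x_0,\qquad y_{k+1}=x_k-\tfrac1L\nabla f(x_k),\qquad x_k=y_k+\beta_k(y_k-y_{k-1})\quad(k\ge1). \tag{1}
$$

Throughout, $\beta_1=0$. The other coefficients are nonnegative, except in Section 3. Nesterov's fast gradient method (FGM) [5] is the choice $\beta_k=(t_{k-1}-1)/t_k$, where $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. As in [1, 2], the *queried* and *post-gradient* measures are

$$
W_N(L,R,d):=\sup\min_{0\le k\le N}\|\nabla f(x_k)\|^2,\qquad Y_N(L,R,d):=\sup\min_{0\le k\le N+1}\|\nabla f(y_k)\|^2 .
$$

Both suprema run over $f\in\mathcal F_{0,L}(\mathbb R^d)$, minimisers $x_\star$ of $f$, and starting points with $\|x_0-x_\star\|\le R$.

The results are expressed through the following numbers. Set $m_0=0$, $\tau_0=T_0=1$, and for $k\ge1$

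$$
m_k:=\beta_k\tau_{k-1},\qquad \tau_k:=1+m_k,\qquad T_k:=T_{k-1}+\tau_k,\qquad r_k:=\frac{T_k}{T_{k-1}},\qquad \kappa_k:=m_kr_k. \tag{2}
$$

Under a constant unit gradient and with $L=1$, the number $T_k$ is the distance from $x_0$ to $y_{k+1}$.

**What the source proves, and where it stops.** The main theorem of the source [1, Theorem 4.1] concerns $N=2$. With $a=1+\beta_2$, it gives $W_2=L^2R^2/(2+a)^2$ for $a\in[5/4,13/10]$, attained in dimension one. This interval contains the coefficient of FGM. The source also proves $Y_1=L^2R^2/9$. It makes no claim for other values of $a$, and it stops at horizon two because its certificate grows quickly with the number of coefficients.

For FGM, with $S_N:=\sum_{k\le N}t_k^2\sim N^3/12$, Kim and Fessler [3, (5.7)] prove

$$
Y_N\le W_N\le L^2R^2/S_N. \tag{3}
$$

Du [2, Theorem 7.2] shows that the second inequality is an equality for $N\ge7$ and $d\ge N-4$. That paper gives only numerical values for $Y_N$, and its extremal functions have $\nabla f(y_{N+1})=0$.

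**What this paper settles.** The main result removes the restriction to horizon two and lets all the coefficients vary independently.

- If
$$
\kappa_k^2+\frac{64}{(T_{k-1}+8)^2}\le1\qquad(2\le k\le N), \tag{4}
$$
then $W_N=L^2R^2/T_N^2$ and $Y_N=L^2R^2/(T_N+1)^2$ in every dimension. Every trajectory attaining $W_N$ is one-dimensional (Theorem 4.1). At $N=2$, condition (4) reads $(a-1)(a+2)\le6/5$, so the source's interval is included.
- The formula for $W_N$ requires $\kappa_N\le1$. For validity at all horizons, the necessary and the sufficient conditions therefore differ only by a term $O(k^{-2})$. A term of this order cannot be avoided (Proposition 4.4).
- Condition (4) holds at all horizons if $0\le\beta_k\le\max\{1/3,k/(2k+4)\}$ for $k\ge2$. If instead $\beta_k\ge1/2$ for all large $k$, the formula for $W_N$ fails for all large $N$ (Corollary 4.3).
- At horizon two we find the exact value for every real $a$. The source's formula holds precisely for $0\le a\le(\sqrt{17}-1)/2$ (Theorem 3.1).
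- For FGM, $Y_N=L^2R^2/(T_N+1)^2$ for $1\le N\le5$ (Proposition 5.1). At every horizon, both measures are at least $L^2R^2/(1200S_N)$ already in dimension one (Theorem 5.2).

**Method.** We rewrite the interpolation inequalities of [4] in terms of momentum-weighted averages of the gradients. In these variables the dual slack matrix is tridiagonal, and a certificate consists of one scalar per step. Under (4), a backward recursion produces these scalars at any horizon. The exact lower bounds come from Huber functions. The one-dimensional bound for FGM comes from an area argument in the phase plane.

## 2. Preliminaries

**2.1. Scaling.** Replacing $f$ by $x\mapsto(f(x_\star+Rx)-f(x_\star))/(LR^2)$ shows that both measures are proportional to $L^2R^2$. We therefore take $L=R=1$, $x_\star=0$ and $f(x_\star)=0$.

**2.2. Interpolation data.** Put

$$
g_k:=\nabla f(x_k),\qquad z_k:=y_{k+1}=x_k-g_k,\qquad h_k:=f(x_k)-\tfrac12\|g_k\|^2,\qquad v_k:=z_{k-1}-z_k,
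$$

with $z_{-1}:=x_0$ and $z_\star=g_\star=0$, $h_\star=0$. Then (1) says that $v_0=g_0$ and $v_k=\beta_kv_{k-1}+g_k$.

Every $f\in\mathcal F_{0,1}$ satisfies $f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\frac12\|\nabla f(x)-\nabla f(x')\|^2$; see [4]. In our variables this becomes

$$
h_i\ge h_j+\langle g_j,z_i-z_j\rangle\qquad(i,j\in\{\star,0,1,\dots\}). \tag{5}
$$

In particular $\langle g_k,z_k\rangle\ge h_k\ge0$, and for $k\ge1$

$$
h_{k-1}-h_k\ge\langle g_k,v_k\rangle,\qquad\langle g_{k-1}-g_k,v_k\rangle\ge0. \tag{6}
$$

**2.3. Two one-dimensional instances.** For a compact convex set $K\ni0$, let $\phi_K(x)=\max_{g\in K}\{\langle x,g\rangle-\frac12\|g\|^2\}$. By [2, Lemma 3.1], $\phi_K$ lies in $\mathcal F_{0,1}$, is minimised at $0$, and has $\nabla\phi_K=\operatorname{Proj}_K$. Thus, for $g\in K$,

$$
\nabla\phi_K(z+g)=g\iff\langle z,g-\gamma\rangle\ge0\ \text{ for all }\gamma\in K. \tag{7}
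$$

**Lemma 2.1** (Huber instances). *For $N\ge1$ and in every dimension,*

$$
W_N\ge\frac1{T_N^2},\qquad Y_N\ge\frac1{(T_N+1)^2},\qquad W_N\ge\frac{\min\{1,m_N\}^2}{T_{N-1}^2}.
$$

*Proof.* Work on a line, with $K=[-s,s]$ and $x_0=1$. If $g_0=\dots=g_{k-1}=s$, then $y_k=1-sT_{k-1}$ and $x_k=1-s(T_k-1)$. So $g_k=s$ as long as $sT_k\le1$.

The choice $s=1/T_N$ gives the first bound. The choice $s=1/(T_N+1)$ keeps $y_0,\dots,y_{N+1}$ in $[s,\infty)$ and gives the second. For $s=1/T_{N-1}$ we get $x_N=-m_Ns$, which gives the third. □

**2.4. Certificates.** Write $\theta_k:=m_k/\tau_k$ and $\lambda_k:=\theta_kr_k^2$. Given real numbers $p_1,\dots,p_N\le1$, set $p_{N+1}=b_{N+1}=\zeta_{N+1}=0$ and $\pi_1=1$. For $1\le k\le N$ define

$$
\begin{aligned}
b_k&:=\frac{p_k-\lambda_kp_{k+1}}{\tau_k},&\zeta_k&:=\theta_kT_k+T_{k-1}^2b_k,&\alpha_k&:=\zeta_k-\theta_k\zeta_{k+1}-m_k,\\
\rho_k&:=\kappa_k(1-p_{k+1}),&\pi_{k+1}&:=1-\rho_k^2/\pi_k.
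\end{aligned}\tag{8}
$$

Call $p$ a *certificate at horizon $N$* if $\alpha_k\ge0$ and $\pi_{k+1}>0$ for $1\le k\le N$.

**Proposition 2.2** (tridiagonal certificate). *If a certificate at horizon $N$ exists, then every run of (1) satisfies*

$$
\|x_0\|^2\ge\|z_N\|^2+T_N^2\|g_N\|^2,
$$

*and equality forces $g_0=\dots=g_N$.*

*Proof.* **Averaged gradients.** Put $w_k:=v_k/\tau_k$, so that $w_0=g_0$ and $w_k=\theta_kw_{k-1}+(1-\theta_k)g_k$. Let $\delta_0:=0$, $\delta_k:=w_{k-1}-w_k$ and $q_k:=\langle w_k,\delta_k\rangle$. Then

$$
g_k=w_k-m_k\delta_k,\qquad g_{k-1}-g_k=\tau_k\delta_k-m_{k-1}\delta_{k-1},\qquad\|w_{k-1}\|^2-\|w_k\|^2=2q_k+\|\delta_k\|^2 .
$$

The two inequalities (6) become

$$
h_{k-1}-h_k\ge\tau_k(\|w_k\|^2-m_kq_k), \tag{9}
$$

$$
M_k:=\tau_kq_k-m_{k-1}q_{k-1}+m_{k-1}\langle\delta_{k-1},\delta_k\rangle\ge0. \tag{10}
$$

**Averaged minorants.** Define affine functions by $\ell_0(z)=h_0+\langle g_0,z-z_0\rangle$ and

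$$
\ell_k(z)=\theta_k\ell_{k-1}(z)+(1-\theta_k)\big(h_k+\langle g_k,z-z_k\rangle\big).
$$

The gradient of $\ell_k$ is $w_k$. By (5), $\ell_k(z_i)\le h_i$ for all $i$, and $\ell_k(0)\le0$.

Put $\eta_0:=0$ and $\eta_k:=\theta_{k-1}\eta_{k-1}+\tau_k^2q_k$. We claim that $\eta_k\ge0$ and $h_k-\ell_k(z_k)\le\theta_k\eta_k$. Both hold at $k=0$. If they hold at $k-1$, then (9) and the identity $\langle w_{k-1},v_k\rangle=\tau_k(\|w_k\|^2+q_k)$ give

$$
0\le h_k-\ell_{k-1}(z_k)=(h_k-h_{k-1})+\big(h_{k-1}-\ell_{k-1}(z_{k-1})\big)+\langle w_{k-1},v_k\rangle\le\eta_k.
$$

Since $h_k-\ell_k(z_k)=\theta_k(h_k-\ell_{k-1}(z_k))$, the claim follows.

Consequently $\langle w_k,z_k\rangle=\ell_k(z_k)-\ell_k(0)\ge h_k-\theta_k\eta_k$. For $0\le k\le N$ this yields

$$
\|z_{k-1}\|^2-\|z_k\|^2\ge2\tau_kh_k-2m_k\eta_k+\tau_k^2\|w_k\|^2. \tag{11}
$$

**Summation.** Sum (11) over $k$. Write $\sum_{k=0}^N\tau_kh_k=T_Nh_N+\sum_{k=1}^NT_{k-1}(h_{k-1}-h_k)$, and use $h_N\ge0$ and (9). With $T_{-1}=0$, the result is

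$$
\|x_0\|^2-\|z_N\|^2\ge\sum_{k=0}^N(T_k^2-T_{k-1}^2)\|w_k\|^2-2\sum_{k=1}^Nm_k(\tau_kT_{k-1}q_k+\eta_k).
$$

The first sum equals $T_N^2\|w_N\|^2+\sum_{k=1}^NT_{k-1}^2(2q_k+\|\delta_k\|^2)$. Also $\|w_N\|^2=\|g_N\|^2+2m_Nq_N-m_N^2\|\delta_N\|^2$.

Let $u_k:=T_{k-1}\delta_k$ and $\Delta:=\|x_0\|^2-\|z_N\|^2-T_N^2\|g_N\|^2$. We obtain

$$
\Delta\ge\sum_{k=1}^N\Big(\|u_k\|^2+2T_{k-1}(T_{k-1}-m_k\tau_k)q_k-2m_k\eta_k\Big)+2m_NT_N^2q_N-\kappa_N^2\|u_N\|^2 .
$$

**Multipliers.** Subtract $2\sum_{k=1}^N(1-p_k)T_{k-1}^2M_k$ from the right side; by (10) this quantity is nonnegative. For every $k$, including $k=N$, the coefficient of $2q_k$ becomes

$$
T_{k-1}^2-m_k\tau_kT_{k-1}-\tau_k(1-p_k)T_{k-1}^2+m_k(1-p_{k+1})T_k^2=\tau_k^2\zeta_k.
$$

Here we used $T_k^2-T_{k-1}^2=\tau_k(T_k+T_{k-1})$. Substituting $\tau_k^2q_k=\eta_k-\theta_{k-1}\eta_{k-1}$ gives

$$
\Delta\ge2\sum_{k=1}^N\alpha_k\eta_k+\sum_{k=1}^N\|u_k\|^2-2\sum_{k=1}^{N-1}\rho_k\langle u_k,u_{k+1}\rangle-\rho_N^2\|u_N\|^2 .
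$$

The first sum is nonnegative. The remaining terms equal

$$
\sum_{k=1}^{N-1}\pi_k\Big\|u_k-\frac{\rho_k}{\pi_k}u_{k+1}\Big\|^2+\pi_N\pi_{N+1}\|u_N\|^2 .
$$

Hence $\Delta\ge0$. If $\Delta=0$, then every $\delta_k$ vanishes and all the gradients are equal. □

## 3. Horizon two

At this horizon the scheme is $x_1=x_0-g_0$, $x_2=x_1-ag_1$, with $a=1+\beta_2$. A direct argument covers every real coefficient.

**Theorem 3.1** (exact value for every real coefficient). *Let $a_*=(\sqrt{17}-1)/2$. In every dimension,*

$$
W_2=\begin{cases}1/(2+a)^2,&0\le a\le a_*,\\ (a-1)^2/4,&a_*\le a\le2,\\ 1/4,&a\le0\text{ or }a\ge2.\end{cases}
$$

*Proof of the upper bound.* Write $G_k=\|g_k\|^2$ and $\beta=a-1$. Since $v_1=g_1$, (6) gives $h_0\ge h_1+G_1$ and $G_0\ge G_1$. Therefore

$$
1\ge\|x_0\|^2=\|z_1\|^2+2\langle g_0,z_0\rangle+G_0+2\langle g_1,z_1\rangle+G_1\ge\|z_1\|^2+2\langle g_1,z_1\rangle+2h_1+4G_1. \tag{12}
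$$

Thus $G_1\le1/4$, which settles the third case.

Now let $|\beta|<1$. Put $D:=G_2-\beta^2G_1$ and $M:=\langle g_1-g_2,v_2\rangle\ge0$. From $\|g_2\|\le\|x_2\|=\|z_1-\beta g_1\|$ we get $\|z_1\|^2\ge D+2\beta\langle g_1,z_1\rangle$. So (12) yields

$$
1\ge D+2(2+\beta)h_1+4G_1.
$$

Moreover $h_1\ge\langle g_2,v_2\rangle=(D+\beta M)/(1-\beta)$. Writing $X:=G_1-G_2$, we obtain

$$
1\ge\frac{(5+\beta)D+2\beta(2+\beta)M}{1-\beta}+4G_1=(3+\beta)^2G_2+\frac{2+\beta}{1-\beta}\Big((2-3\beta-\beta^2)X+2\beta M\Big). \tag{13}
$$

The identity $(1+\beta)X=2M+(1-\beta)\|g_1-g_2\|^2$ shows that $(1+\beta)X\ge2M\ge0$.

If $\beta<0$, the last bracket in (13) is at least $2(1-\beta)X\ge0$. If $0\le\beta\le a_*-1$, both of its terms are nonnegative. In either case $G_2\le1/(2+a)^2$.

If $a_*-1\le\beta<1$, then $4(1-\beta)-\beta^2(5+\beta)=(2+\beta)(2-3\beta-\beta^2)\le0$. For $D>0$, the first inequality in (13) then gives $1\ge4D/\beta^2+4G_1=4G_2/\beta^2$. For $D\le0$ we have $G_2\le\beta^2G_1\le\beta^2/4$ directly. □

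*Proof of attainment.* Take $K=[-s,s]$ and $x_0=1$. For $a\ge0$ and $s=1/(2+a)$, the iterates are $1$, $(1+a)s$ and $s$, so all three gradients equal $s$. For $s=1/2$, the iterates are $1$, $1/2$ and $(1-a)/2$, which gives the other two cases. □

## 4. Every horizon

**4.1. The momentum family.**

**Theorem 4.1** (exact value at every horizon). *Let $N\ge1$, $\beta_1=0$ and $\beta_2,\dots,\beta_N\ge0$.*

(i) *If (4) holds, then every run satisfies $\|\nabla f(x_N)\|\le1/T_N$ and $\|\nabla f(y_{N+1})\|\le1/(T_N+1)$. In every dimension,*
$$
W_N=\frac1{T_N^2},\qquad Y_N=\frac1{(T_N+1)^2}.
$$
*Any run with $\|\nabla f(x_N)\|=1/T_N$ has $g_0=\dots=g_N=(x_0-x_\star)/T_N$.*

(ii) *If $\kappa_N>1$, then $W_N>1/T_N^2$ in every dimension.*

All the estimates needed to build a certificate involve a single step, and we collect them first. For $A\ge2$ and $m\ge0$, put

$$
\tau=1+m,\qquad\theta=\frac m\tau,\qquad r=1+\frac\tau A,\qquad\kappa=mr,\qquad\lambda=\theta r^2,\qquad B(A)=\frac{A+4}{2A+20}.
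$$

Call $m$ *admissible for $A$* if

$$
\kappa^2\le\kappa_*^2:=1-\frac{64}{(A+8)^2}=\frac{A(A+16)}{(A+8)^2}.
$$

In that case set $\omega:=1-\sqrt{1-\kappa^2}$. The function $B$ is increasing, with $B(2)=1/4$ and $B<1/2$.

**Lemma 4.2** (one-step estimates). *Every $m\in[0,A/(A+4)]$ is admissible for $A$. Every admissible $m$ satisfies $m<A/(A+2)$ and*

$$
\text{(a) }\ \lambda\big(1+\tau B(A)\big)\le1,\qquad\text{(b) }\ \lambda B(A)\le\tfrac14,\qquad\text{(c) }\ \omega/\tau\le B(A-2).
$$

*Proof.* The quantity $\kappa$ increases with $m$. At $m=A/(A+2)$ it equals $1-2/(A+2)^2$. Its square then exceeds $1-4/(A+2)^2>\kappa_*^2$, so this $m$ is not admissible. In particular $\tau<2$ for admissible $m$.

Let $\bar m=A/(A+4)$. The corresponding values are $\bar\tau=(2A+4)/(A+4)$ and $\bar r=(A^2+6A+4)/(A(A+4))$. Since

$$
A(A+4)^3-(A^2+6A+4)^2=4A^2+16A-16>0,
$$

we have $\bar m\bar r^2\le1$. Hence $(\bar m\bar r)^2\le A/(A+4)\le\kappa_*^2$, and $\bar m$ is admissible.

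The left sides of (a)–(c) increase with $m$; for (c), write $\omega/\tau=\lambda m/(1+\sqrt{1-\kappa^2})$. We may therefore assume $\bar\tau\le\tau<2$. Abbreviate $B=B(A)$.

(a) The left side is $\kappa F(\tau)$, where $F(\tau)=(1+\tau/A)(1/\tau+B)$. Since $B/A<1/4$, the function $F$ decreases on $(0,2]$. Also

$$
F(\bar\tau)=1+\varepsilon,\qquad\varepsilon=\frac{20A+24}{A(A+2)(A+10)}\le\frac4{3A},
$$

where the last inequality is equivalent to $(A-1)(A-2)\ge0$. It suffices to prove $(1+\varepsilon)^2\le\kappa_*^{-2}=1+64/(A(A+16))$. This follows from $(2+\frac4{3A})\varepsilon\le64/(A(A+16))$, which after clearing denominators reads

$$
24A(A+2)(A+10)-(3A+2)(5A+6)(A+16)=(A-2)(9A^2+38A+96)\ge0 .
$$

(b) By (a), $\lambda B\le1/(B^{-1}+\bar\tau)=(A+4)/(4A+24)<1/4$.

(c) Admissibility gives $\omega\le A/(A+8)$. Hence

$$
\frac\omega\tau\le\frac{A(A+4)}{(A+8)(2A+4)}\le\frac{A+2}{2A+16}=B(A-2).\qquad\square
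$$

*Proof of Theorem 4.1.* Part (ii) follows from the third bound of Lemma 2.1, because $\kappa_N>1$ means $m_N/T_{N-1}>1/T_N$.

For (i), note that $T_{k-1}\ge k$. Condition (4) says that $m_k$ is admissible for $A=T_{k-1}$ when $2\le k\le N$. In particular $\tau_k<2$. Let $\omega_k=1-\sqrt{1-\kappa_k^2}$. Starting from $p_{N+1}=b_{N+1}=0$, and with $b_k$ as in (8), define

$$
p_k:=\max\{\omega_k,\ \lambda_k(p_{k+1}+\tau_kb_{k+1})\}\qquad(k=N,\dots,2),\qquad p_1:=0.
$$

Then $p_k\ge0$ and $b_k\ge\lambda_kb_{k+1}\ge0$. We check that $p$ is a certificate.

**The bound $p_k\le1$.** We show by downward induction that

$$
p_{k+1}\le1\quad\text{and}\quad b_{k+1}\le B(T_{k-1})\qquad(2\le k\le N).
$$

This is clear for $k=N$. Suppose it holds for some $k$. Then (a) gives $p_k\le1$.

If $p_k$ equals the second entry of the maximum, then $b_k=\lambda_kb_{k+1}\le1/4$ by (b). Otherwise $b_k\le\omega_k/\tau_k\le B(T_{k-1}-2)$ by (c). For $k\ge3$ we have $T_{k-2}\ge\max\{2,T_{k-1}-2\}$, so $b_k\le B(T_{k-2})$ in both cases. This completes the induction and shows that every $p_k\le1$.

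**The multipliers.** Since $m_1=p_1=0$, we have $\alpha_1=0$. For $2\le k\le N$, expanding (8) gives

$$
\alpha_k=\theta_k(T_{k-1}-\theta_{k+1}T_{k+1})+T_{k-1}^2(b_k-\lambda_kb_{k+1}),
$$

where $\theta_{k+1}T_{k+1}$ is read as $0$ for $k=N$. The second term is nonnegative by construction.

For the first term, let $k<N$. The bound $m_{k+1}<T_k/(T_k+2)$ of Lemma 4.2 gives

$$
\theta_{k+1}T_{k+1}=\theta_{k+1}T_k+m_{k+1}<H(T_k),\qquad H(A):=\frac{A^2}{2A+2}+\frac A{A+2}\le\frac{A+1}2 .
$$

If $k\ge3$, then $H(T_k)\le(T_{k-1}+3)/2\le T_{k-1}$. If $k=2$, then $m_2<1/2$ and $T_2<7/2$, so $H(T_2)<H(7/2)=791/396<T_1$. Thus $\alpha_k\ge0$.

**The pivots.** For $k<N$, the inequalities $\omega_{k+1}\le p_{k+1}\le1$ give $\rho_k^2\le\kappa_k^2(1-\kappa_{k+1}^2)$. Hence $\pi_k>\kappa_k^2$ implies $\pi_{k+1}>\kappa_{k+1}^2$. As $\pi_1=1>\kappa_1^2=0$, we get $\pi_k>\kappa_k^2$ for all $k\le N$. Finally $\pi_{N+1}=1-\kappa_N^2/\pi_N>0$.

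**Conclusion.** Proposition 2.2 now gives $\|g_N\|\le1/T_N$. In case of equality, $z_N=0$ and all the gradients agree, so $x_0=\sum_kv_k=T_Ng_0$.

To treat $y_{N+1}$, append the coefficient $\beta_{N+1}=0$. Then $x_{N+1}=y_{N+1}$, $T_{N+1}=T_N+1$ and $\kappa_{N+1}=0$. So (4) holds at horizon $N+1$, and $\|\nabla f(y_{N+1})\|\le1/(T_N+1)$. Lemma 2.1 supplies the matching lower bounds. □

**4.2. An explicit range of coefficients.**

**Corollary 4.3** (the threshold $1/2$). *Let $\beta_1=0$ and $\beta_k\ge0$ for all $k$.*

(i) *If $\beta_k\le\max\{1/3,k/(2k+4)\}$ for all $k\ge2$, then the conclusions of Theorem 4.1(i) hold at every horizon.*

(ii) *If $\beta_k\ge1/2$ for all large $k$, then $W_N>1/T_N^2$ for all large $N$, in every dimension.*

*Proof.* (i) By Lemma 4.2 it suffices to show $m_k\le T_{k-1}/(T_{k-1}+4)$. For $k=2$ this is $m_2\le1/3$. For $k=3$ it follows from $\tau_2/3\le(2+\tau_2)/(6+\tau_2)$, which holds because $\tau_2\le4/3$.

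For $k\ge4$ we prove $m_k\le k/(k+4)$, which is enough since $T_{k-1}\ge k$. We have $m_4\le13/27<1/2$. For $k\ge5$, induction gives

$$
m_k\le\frac k{2k+4}\cdot\frac{2k+2}{k+3}\le\frac k{k+4}.
$$

(ii) For large $k$ we have $1-m_k\le(1-m_{k-1})/2$. So either $m_N\ge1$ for all large $N$, or $0<1-m_N=O(2^{-N})$. In the first case $\kappa_N>1$. In the second, $T_{N-1}=O(N)$ and $r_N\ge1+1/T_{N-1}$, so again $\kappa_N>1$ for large $N$. Apply Theorem 4.1(ii). □

**4.3. A control on the correction term.** The one-dimensional instances of Lemma 2.1 suggest that $\kappa_k\le1$ for all $k$ might already suffice. A planar instance shows that it does not.

**Proposition 4.4** ($64$ cannot be replaced by $3$). *Let $\beta_1=0$, and define $\beta_k>0$ recursively by $\kappa_k^2=1-3/(T_{k-1}+8)^2$ for $k\ge2$. Then $W_N>1/T_N^2$ for all large $N$ and all $d\ge2$.*

*Proof.* Write $A,P,T$ for $T_{N-2},T_{N-1},T_N$. Write $m,\tau$ for $m_{N-1},\tau_{N-1}$, and $m',\tau'$ for $m_N,\tau_N$. As $N\to\infty$, the definition shows that $m$ and $m'$ are both $1-2/A+O(A^{-2})$. Fix a large $N$, and put

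$$
c=\frac1A,\qquad\sigma=-\frac{\tau c}{\tau+\tau'},\qquad\sigma'=\frac{m\sigma}{\tau'}.
$$

For orthonormal vectors $e,e'$ and small $\varepsilon>0$, let

$$
\delta=(c-\varepsilon^2\sigma\sigma')\varepsilon e'+\varepsilon^2\sigma e,\qquad\delta'=\varepsilon e'+\varepsilon^2\sigma'e,
$$

so that $\langle\delta,\delta'\rangle=c\varepsilon^2$. Prescribe the gradients and the starting point by

$$
g_0=\dots=g_{N-2}=g:=e+\delta'+\delta,\qquad g_{N-1}=e+\delta'-m\delta,\qquad g_N=e-m'\delta',\qquad x_0=Te+P\delta'+A\delta.
$$

The recursion for $v_k$ gives $v_k=\tau_kg$ for $k\le N-2$, $v_{N-1}=\tau(e+\delta')$ and $v_N=\tau'e$. Hence

$$
z_N=0,\qquad z_{N-1}=\tau'e,\qquad z_{N-2}=\tau'e+\tau(e+\delta'),
$$

and each earlier $z_k$ is $z_{N-2}$ plus a positive multiple of $g$.

Up to $O(\varepsilon^4)$,

$$
\|g\|^2-\|g_{N-1}\|^2=\varepsilon^2\tau c\Big(2+(1-m)c-\frac{2\tau}{\tau+\tau'}\Big),\qquad\|g_{N-1}\|^2-\|g_N\|^2=\varepsilon^2\big((1-mc)^2-m'^2\big).
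$$

Both coefficients are positive for large $N$. So $\|g\|>\|g_{N-1}\|>\|g_N\|$ for small $\varepsilon$.

Let $K=\operatorname{conv}\{0,g,g_{N-1},g_N\}$. We verify (7) at the vertices of $K$. The conditions for $\gamma=0$ hold for small $\varepsilon$, and those for $k=N$ are trivial. Next,

$$
\begin{aligned}
\langle z_{N-1},g_{N-1}-g_N\rangle&=0,&\langle z_{N-1},g_{N-1}-g\rangle&=-\tau\tau'\varepsilon^2\sigma>0,\\
\langle z_{N-2},g-g_{N-1}\rangle&=0,&\langle z_{N-2},g-g_N\rangle&=\tau(\tau'\|\delta'\|^2-mc\varepsilon^2)>0.
\end{aligned}
$$

The conditions for $k<N-2$ follow, because $g$ is the longest vertex and so $\langle g,g-\gamma\rangle\ge0$ on $K$. The data are therefore a run of (1) on $\phi_K$, and $g_N$ is its shortest gradient.

Finally, $\|x_0\|^2-T^2\|g_N\|^2=C\varepsilon^2+O(\varepsilon^4)$, where

$$
C=(1-\kappa_N^2)P^2+2P+1-T\cdot\frac{2\tau}{\tau+\tau'}\cdot\frac{A+m(P+m')}A .
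$$

As $N\to\infty$, we have $(1-\kappa_N^2)P^2\to3$ and $T=P+2+o(1)$. The two fractions are $1+O(A^{-2})$ and $2+1/A+O(A^{-2})$. Thus $C=3+2P+1-(2P+5)+o(1)\to-1$. For large $N$ and small $\varepsilon$ we get $\|g_N\|>\|x_0\|/T$, and scaling finishes the proof. □

## 5. Nesterov's coefficients

In this section $\beta_k=(t_{k-1}-1)/t_k$. Condition (4) fails from $k=3$ on, but Proposition 2.2 applies for a few more steps.

**5.1. Exact post-gradient values.**

**Proposition 5.1.** *For FGM and $1\le N\le5$, $Y_N=1/(T_N+1)^2$ in every dimension.*

*Proof.* The lower bound is Lemma 2.1. Since $\beta_2<1/3$, Theorem 4.1 covers $N\le2$.

For $N=3,4,5$, replace $\beta_{N+1}$ by $0$. It then suffices to exhibit a certificate at horizon $N+1$. The recursion for $t_k$ gives the following values, each to within $10^{-6}$.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $m_k$ | 0.281754 | 0.556336 | 0.826514 | 1.093677 |
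| $T_k$ | 3.281754 | 4.838089 | 6.664603 | 8.758280 |

Take $p_1=0$, so that $\alpha_1=0$ and $\pi_2=1$. Substitution in (8) gives the following lower bounds.

| $N$ | $p_2,\dots,p_{N+1}$ | $\alpha_2,\dots,\alpha_{N+1}$ at least | $\pi_3,\dots,\pi_{N+2}$ at least |
|---|---|---|---|
| 3 | $1,\ \frac12,\ 0$ | $1.49,\ 4.63,\ 0$ | $0.94,\ 0.28,\ 1$ |
| 4 | $1,\ 1,\ \frac23,\ \frac13$ | $0.59,\ 1.68,\ 0.36,\ 14.8$ | $1,\ 0.92,\ 0.37,\ 1$ |
| 5 | $1,\ 1,\ 1,\ 0.767,\ \frac13$ | $0.99,\ 0.07,\ 0.01,\ 0.01,\ 25.5$ | $1,\ 1,\ 0.92,\ 0.01,\ 1$ |

In the first row $\alpha_4=0$ exactly, because $p_4=0$ and the replaced coefficient gives $m_4=0$. Each row is thus a certificate. □

**5.2. Dimension one at every horizon.** For FGM, the constant-gradient instances of Lemma 2.1 give only order $N^{-4}$, whereas (3) has order $N^{-3}$. Oscillating trajectories on the line recover the larger order.

**Theorem 5.2** (one dimension suffices up to a constant). *For FGM, every $N\ge1$ and every $d\ge1$,*

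$$
\frac1{1200\,S_N}\le Y_N(1,1,d)\le W_N(1,1,d)\le\frac1{S_N}.
$$

*Proof.* By (3), only the first inequality needs proof, and it suffices to take $d=1$.

We use $t_k^2-t_{k-1}^2=t_k$, with $t_{-1}=0$. It gives $\sum_{j\le k}t_j=t_k^2$, and hence $S_k\le t_k^3$. It also gives $t_k^3-t_{k-1}^3\le\frac32t_k^2$, and hence $S_N\ge\frac23t_N^3$.

**Small horizons.** Induction gives $\tau_k\le t_k$, so $T_N+1\le2t_N^2$. If $t_N\le200$, then $(T_N+1)^2\le800t_N^3\le1200S_N$, and Lemma 2.1 applies. Assume from now on that $t_N>200$.

**Phase plane.** Put $Z_k:=t_k^2z_k$ and $\xi_k:=t_kz_k-(t_k-1)z_{k-1}$, with $Z_{-1}=0$ and $\xi_{-1}=x_0$. For any sequence of gradients, FGM takes the form

$$
t_k^2x_k=Z_{k-1}+t_k\xi_{k-1},\qquad\xi_k=\xi_{k-1}-t_kg_k,\qquad Z_k=Z_{k-1}+t_k\xi_k. \tag{14}
$$

Let $\Phi_k$ be the step (14) with $g_k=\operatorname{sign}x_k$, defined only where $|x_k|\ge2$. Explicitly, for $|Z+t_k\xi|\ge2t_k^2$,

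$$
\Phi_k(Z,\xi)=(Z',\xi')=(Z+t_k\xi-t_k^2g,\ \xi-t_kg),\qquad g=\operatorname{sign}(Z+t_k\xi).
$$

Each of the two branches is affine with determinant one. Their images are disjoint, because $Z'$ has sign $g$. So $\Phi_k$ is injective and preserves area. Moreover

$$
2|Z'|+\xi'^2=2gZ+\xi^2-t_k^2\le2|Z|+\xi^2. \tag{15}
$$

**A surviving orbit.** Let $n$ be the least index with $t_n^4>12S_N$, and put $U=t_n^2$. Then $n\le N$, since $12S_N\le12t_N^3<t_N^4$. Also $U^2>8t_N^3>8000^2$, so $t_n>89$. The minimality of $n$ gives $U(1-1/t_n)\le\sqrt{12S_N}$. Therefore

$$
12S_N<U^2\le12\Big(\frac{89}{88}\Big)^2S_N,\qquad S_n\le\frac{U^2}{t_n}<\frac{U^2}{89}. \tag{16}
$$

Start from the rectangle $[3U^2,4U^2]\times[-U,U]$, which has area $2U^3$. Apply $\Phi_{n+1},\dots,\Phi_N$ in turn, discarding at each step the points where the map is undefined.

By (15), all remaining points satisfy $2|Z|+\xi^2\le9U^2$, so $|\xi|\le3U$. The points discarded at step $k$ thus lie in a parallelogram of area $4t_k^2\cdot6U$. The total loss is at most $24US_N<2U^3$. Hence some point $(Z_n,\xi_n)$ of the rectangle survives all the steps.

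Along its orbit, $|x_k|\ge2$ and $|z_k|\ge1$ for $n<k\le N$. Each $z_k$ is a convex combination of $z_{k-1}$ and $\xi_k$, and $\xi_k\le3U\le z_n$. So $z_k\le z_n$ for these $k$.

**Reaching the orbit.** Put

$$
c:=\frac{2(Z_n-U\xi_n)}{U^2-S_n}\ge4,\qquad x_0:=\xi_n+cU,\qquad g_0=\dots=g_n:=c.
$$

By (14), these gradients lead at step $n$ to the second coordinate $x_0-cU=\xi_n$. The first coordinate is

$$
\sum_{k\le n}t_k\Big(\xi_n+c\sum_{k<j\le n}t_j\Big)=U\xi_n+\frac c2(U^2-S_n)=Z_n.
$$

Along the way $v_k=c\tau_k>0$, so $z_k\ge z_n$ for $k\le n$.

Define $f$ by $f(0)=0$ and

$$
f'(x)=\operatorname{Proj}_{[-1,1]}(x)+\operatorname{Proj}_{[0,c-1]}(x-z_n-1).
$$

This derivative is continuous and piecewise linear with slopes $0$ and $1$. So $f\in\mathcal F_{0,1}(\mathbb R)$, with minimiser $0$.

For $k\le n$ we have $x_k=z_k+c\ge z_n+c$, so $f'(x_k)=c$. For $n<k\le N$ we have $|x_k|\ge2$ and $x_k\le z_n+1$, so $f'(x_k)=\operatorname{sign}x_k$. The constructed sequence is therefore the run of FGM on $f$. All of $y_0,\dots,y_{N+1}$ have modulus at least $1$, so $|f'(y_k)|\ge1$ at each of them.

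Finally, (16) gives

$$
0<x_0\le\xi_n+\tfrac{89}{44}(4U-\xi_n)<9.2\,U,\qquad\text{and so}\qquad x_0^2<1200S_N.
$$

By scaling, $Y_N(1,1,1)\ge1/x_0^2$. □

## 6. What is not settled

Condition (4) is not necessary at an individual horizon, as Theorem 3.1 and Proposition 5.1 show. We do not determine the best constant in place of $64$. For $N\ge3$ we give no general formula for $W_N$ when (4) fails.

For FGM, the numerical values of $Y_6$ and $Y_7$ in [2, Table 2] also agree with $1/(T_N+1)^2$, but we do not prove these two cases. The constant $1200$ has not been optimised, and we do not identify the asymptotic constant in dimension one.

## 7. Sources and prior numerics

**The source and Du.** The horizon-two formula on $[5/4,13/10]$, its Huber instance and the value of $Y_1$ are in [1]. The recursion behind $T_k$ appears in [1, Remark 5.1], where the constant-gradient and overshooting instances are compared with numerical solutions. The sequence $\xi_k$ and the projection-envelope lemma are used in [2]. Huber functions as worst cases go back to Drori and Teboulle [6].

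Proposition 5.1 gives $Y_2,\dots,Y_5\approx0.0545452,\ 0.0293399,\ 0.0170224,\ 0.0105016$, in agreement with [2, Table 2]. The order $N^{-3}$ for the post-gradient measure was observed numerically in [4, Section 4.3].

**Other exact results.** In the variables of Section 2.2, the case of zero momentum is the proximal point method, whose exact subgradient bound is due to Gu and Yang [7]. Suh et al. [8] prove the exact worst case of FGM for function values, which is a different measure. The breakpoint $a_*$ has the form of the joining step in the composition rules of Grimmer, Shu and Wang [9].

**Huber thresholds.** Vernimmen and Glineur [10] use plateau and threshold-crossing instances, like those of Lemma 2.1, to obtain lower bounds for general linear-span methods under a function-value normalisation. Liu [11] is the closest work in spirit. That paper determines when the Huber value is exact for gradient descent followed by an extrapolation, gives sufficient conditions for repeated block extrapolations, and finds a planar obstruction with turning gradients. The methods studied there carry no momentum from one block to the next.

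**Techniques.** Averaging affine minorants is the device behind Nesterov's estimate sequences [12]. The pivot induction in Theorem 4.1 is the classical chain-sequence argument [13].

## 8. Verification

Unlike those of [1], the proofs here have not been formalised. They use no solver output. The only numerical evaluation beyond elementary arithmetic is the substitution of the tabulated values into (8) in Proposition 5.1. The external results used are the necessary interpolation inequalities, the projection-envelope lemma and, for the upper bounds in Theorem 5.2, the chain (3).
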